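# Rejecting the Common Disturbance with Relative Measurements: An Exact Condition for Analytic Incrementally Output-Feedback Passive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal model controllers synchronize nonlinear systems by equalizing their input disturbances. The common part of the disturbance remains and distorts the synchronized motion. We determine when it can be removed using only relative outputs, without an undisturbed leader. The systems are identical, dissipative, uniformly analytic, and strictly incrementally output-feedback passive with quadratic storage. The graph is undirected and satisfies the usual strong coupling condition. The disturbances are constants and sinusoids of known frequencies, plus finite-energy perturbations.

Removal is possible if and only if the system violates a superposition identity at each frequency to be removed. Linear systems never meet this condition. Every system in the class whose input-output behavior is not affine meets it at all but finitely many frequencies. Removal has a sharp cost: the synchronization error is never square integrable, while in unperturbed runs it can be kept within any slowly varying envelope that is not square integrable. For nonzero frequencies, one node-based controller that knows neither the model nor the graph succeeds whenever any controller does. It uses a common clock, vanishing probes, and a growing look-up table at one node.

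## I. Introduction

Incremental passivity gives simple conditions for the synchronization of diffusively coupled nonlinear systems [2], [3], and it combines well with internal models [4]. Bai and Shafi [1] placed an internal model at each node and obtained output synchronization under constant and sinusoidal input disturbances. Bürger and De Persis [5] placed the internal models on the edges. Kim and De Persis [6] added adaptive gains and gave conditions for bounded solutions. All of these controllers are driven by output differences.

These designs make the systems agree, but leave them subject to a common residual disturbance. Bai and Shafi observed that their Goodwin oscillators may synchronize without regaining their nominal oscillation. In simulations they regained it in two cases: when the disturbances sum to zero, and when one node is known to be undisturbed [1, Sec. IV]. For identical linear systems some such prior information is indispensable, because a common input has no effect on output differences. Related limitations of linear diffusive coupling are studied in [7], [8].

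In this paper we show that, within the class defined in Section II, nonlinearity almost always removes this obstruction. A small difference between two nodes evolves according to the Jacobian along their common trajectory. It therefore carries information about that trajectory and about the disturbance that drives it. We prove three results.

- Theorem 1 gives a necessary and sufficient condition for removing the common disturbance at a set of frequencies. It also determines the achievable decay envelopes of the synchronization error. Its necessity part covers all controllers that use relative outputs, including centralized ones with an exact model.
- Theorem 2 shows that at nonzero frequencies no model is needed.
- Theorem 3 shows that the condition fails at only finitely many frequencies unless the input-output behavior is affine.

The passivity arguments of [1], [6] yield a square integrable synchronization error. By Theorem 1, no controller with that property can remove the common disturbance while tolerating finite-energy perturbations.

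Several ideas come from earlier work. That nonlinear dynamics can reveal absolute states through relative measurements is known in orbit determination [9]. Universal inputs for analytic systems are due to Sussmann [10], and inputs universal for all such systems at once are due to Sontag and Wang [11]. Lemma 2 is a variant of their result. Diminishing excitation [12] and search through exhausting families of candidates [13] are classical in adaptive control. The new elements are the exact condition, the identifiability of the disturbance across different unknown models, and the square integrability threshold.

Section II states the problem. Section III presents the control law and proves Theorems 1 and 2. Section IV returns to the Goodwin oscillators, Section V proves Theorem 3, and Section VI concludes.

*Notation.* We write $\Pi=I_N-\frac1N1_N1_N^T$ and $\mathrm j=\sqrt{-1}$. The space $C_b$ consists of bounded continuous functions on $\mathbb R$, and $C_b^1$ of those whose derivative is also in $C_b$. We write $y_m\rightsquigarrow y$ for uniformly bounded, locally uniform convergence. Time shifts are denoted by $\kappa_\tau=\kappa(\cdot+\tau)$. A *harmonic of frequency* $\omega\ge0$ is a signal $\mathrm{Re}(\alpha e^{\mathrm j\omega t})$.

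## II. Output synchronization without recovery

Consider $N\ge2$ copies of a single-input single-output system

$$\mathcal H:\quad \dot x_i=f(x_i)+bu_i,\qquad y_i=b^Tx_i,\qquad x_i\in\mathbb R^n. \tag{1}$$

For an integer $M\ge1$, let $\mathcal A_M$ be the set of such systems with $n\le M$ and $1/M\le|b|\le M$ that satisfy the following for all $x,x'$.

**(A1)** For some constant $\gamma\ge-M$,
$$(x-x')^T(f(x)-f(x'))\le-\tfrac1M|x-x'|^2-\gamma\,(b^T(x-x'))^2 .$$

**(A2)** $x^TRf(x)\le M-|x|^2$ for some constant symmetric $R$ with $I/M\le R\le MI$.

**(A3)** $|f(0)|\le M$, and $\|D^mf(x)\|\le M^m\,m!$ for all $m\ge1$.

We assume throughout that $\mathcal H\in\mathcal A:=\bigcup_M\mathcal A_M$.

Condition (A1) is strict incremental output-feedback passivity with a quadratic storage function, in coordinates where that function is $\frac12|x-x'|^2$. Condition (A2) is dissipativity. It gives

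$$\tfrac{d}{dt}\,x^TRx\le 2M-|x|^2+M^4u^2. \tag{2}$$

Condition (A3) is uniform analyticity, and it makes $f$ globally Lipschitz. By the Arzelà–Ascoli theorem, $\mathcal A_M$ is a compact metrizable space. Here convergence means that $n$ is eventually constant, $b$ converges, and $f$ and its derivatives converge locally uniformly.

The graph is connected and undirected, with weights $p_{ij}$, Laplacian $L$, and second smallest Laplacian eigenvalue $\mu_2$. As in [1], we assume

$$\gamma+\mu_2>0. \tag{3}$$

The input of node $i$ is

$$u_i=\bar u_i+\phi_i+w_i,\qquad \phi_i=C\xi_i,\qquad \dot\xi_i=A\xi_i. \tag{4}$$

Here $\bar u_i$ is the control, $A=-A^T$, the pair $(A,C)$ is known and observable, and $w\in\mathcal L_2[0,\infty)$. The perturbation $w$ covers, for example, finitely many changes in the amplitudes and phases of the disturbances. Let $\Omega_A$ be the set of $\omega\ge0$ such that $\mathrm j\omega$ is an eigenvalue of $A$, and let $\bar\xi=\frac1N\sum_i\xi_i$.

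With the two Laplacians of [1] taken equal, the controller of that paper is

$$\bar u=-Ly-L\eta,\qquad \dot\zeta_i=A\zeta_i+C^T(Ly)_i,\qquad \eta_i=C\zeta_i. \tag{5}$$

It synchronizes the outputs. Since $1_N^T\bar u=0$, it leaves the mean disturbance $C\bar\xi$ untouched.

*Example 1: Goodwin oscillators.* Dropping the node index, the model of [1] is

$$\dot x_1=-\tfrac12x_1+h(x_3)+u,\quad \dot x_2=\tfrac12(x_1-x_2),\quad \dot x_3=\tfrac12(x_2-x_3), \tag{6}$$

with $y=x_1$ and $h(\sigma)=1/(1+\sigma^{20})$. A positive equilibrium $x_1=x_2=x_3=\sigma$ has characteristic polynomial $(2s+1)^3+2|h'(\sigma)|$, which is Hurwitz exactly when $|h'(\sigma)|<4$. The nominal equilibrium $\sigma=1$ has $|h'|=5$ and is unstable. The disturbances used in [1] have mean $0.415$. This input moves the equilibrium to $\sigma\approx1.10$, where $|h'|\approx2.1$. The synchronized network can then come to rest instead of oscillating. $\square$

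We now state the stronger objective. A *controller* is any map from the measured signal $\Pi(y+\nu)$ to a locally square integrable $\bar u$, such that the closed loop always has a solution on $[0,\infty)$. The signal $\nu\in\mathcal L_2$ is sensor noise. A closed-loop solution is called a *run*.

Fix a nonempty set $\Omega\subseteq\Omega_A$. Let $P$ be the orthogonal projection onto the invariant subspace of $A$ belonging to $\pm\mathrm j\Omega$, and put $\phi^0=C(I-P)\bar\xi$.

**Definition 1.** A controller *rejects* $\Omega$ if, for all $x_i(0)$, $\xi_i(0)$ and $w,\nu\in\mathcal L_2$, every run satisfies

$$\Pi y(t)\to0,\qquad \int_t^{t+1}|u_i-\phi^0|^2\,d\tau\to0\quad(i=1,\dots,N). \tag{7}$$

If $\Omega=\Omega_A$, then $\phi^0=0$ and the net inputs vanish. By Gronwall's inequality, on intervals $[t,t+T]$ of any fixed length, each $x_i$ then approaches the solution of $\dot x=f(x)$ through $x_i(t)$ as $t\to\infty$. In this sense the nominal dynamics are recovered.

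## III. Main result

We first describe the obstruction. Put $\beta=|b|^2$ and write $x=by/\beta+z$ with $z\perp b$. System (1) becomes

$$\dot y=a(y,z)+\beta u,\qquad \dot z=q(y,z), \tag{8}$$

where $a$ and $q$ are globally Lipschitz. Applied to states with equal outputs, (A1) shows that $q$ is contracting in $z$. Hence solutions $z,z'$ driven by $y,y'$ satisfy

$$|z-z'|(t)\le e^{-(t-s)/M}|z-z'|(s)+M^2\!\int_s^t e^{-(t-\tau)/M}|y-y'|\,d\tau. \tag{9}$$

As usual for convergent systems [14], each $y\in C_b$ determines a unique solution $z[y]$ that is bounded on $\mathbb R$. Define

$$\mathcal N[y]=a(y,z[y]),\qquad F[y]=(\dot y-\mathcal N[y])/\beta .$$

For $y\in C_b^1$, the signal $F[y]$ is the input that produces $y$ along a bounded trajectory. The operator $\mathcal N$ is causal and commutes with shifts. By (9) it is continuous under $\rightsquigarrow$.

**Definition 2.** The system $\mathcal H$ is *additive at* $\omega$ if there are harmonics $\kappa$ and $\psi\ne0$ of frequency $\omega$ such that

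$$F[y+\kappa]=F[y]+\psi\qquad\text{for all }y\in C_b^1. \tag{10}$$

In words, superposing $(\psi,\kappa)$ on any input-output pair gives another input-output pair. Since $C_b^1$ is dense in $C_b$ under $\rightsquigarrow$, identity (10) is equivalent to

$$\mathcal N[y+\kappa]=\mathcal N[y]+\dot\kappa-\beta\psi\qquad\text{for all }y\in C_b. \tag{11}$$

An *envelope* is a nonincreasing $C^1$ function $\varepsilon:[0,\infty)\to(0,1]$ with $\varepsilon\to0$ and $\dot\varepsilon/\varepsilon\to0$.

### A. The control law

The controller runs (5) except during widely spaced *windows* $[t_k,t_k+1)$, $k\ge0$, in which it probes the network. Window $k$ has a level $\ell_k\in\mathbb N$, an amplitude $\varepsilon_k=\varepsilon(t_k)$, and a step size $s_k$. These sequences are chosen in Section III-D.

*The probe.* Consider the step functions from $[0,1]$ to $\{(0,0),(1,0),(0,1)\}$ with rational breakpoints. List them as $v^1,v^2,\dots$, with each occurring infinitely often. Define $v=(v_1,v_2)$ by

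$$v(t)=v^m(m!\,t)\qquad\text{for }\tfrac1{(m+1)!}<t\le\tfrac1{m!}. \tag{12}$$

In window $k$, node $i$ injects

$$\pi_i(t)=\ell_k^{-1}v_1(t-t_k)+\mathbf 1_{\{i=1\}}\,\varepsilon_kv_2(t-t_k).$$

Outside the windows, $\pi_i=0$. Let $\chi(t)$ equal $0$ in the windows and $1$ elsewhere.

*The feedback.* With $\rho=L(y+\nu)$, set

$$\begin{aligned}
\bar u_i&=-\chi\rho_i-(L\eta)_i-C\theta_i+\pi_i,\\
\dot\zeta_i&=A\zeta_i+\chi C^T\rho_i,\qquad \eta_i=C\zeta_i,\\
\dot\theta_i&=A\theta_i-C^T\textstyle\sum_jp_{ij}C(\theta_i-\theta_j),\qquad i\ge2.
\end{aligned}\tag{13}$$

The initial values of these states are arbitrary. Each node broadcasts the two scalars $\eta_i$ and $C\theta_i$. Node 1 uses $\theta_1(t)=e^{At}\vartheta_k$ from the end of window $k-1$ to the end of window $k$, starting with $\vartheta_0=0$.

*The update.* For a triple $\Sigma=(\mathcal H,x,r)$ and a level $\ell$, solve

$$\begin{aligned}
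\dot x^0&=f(x^0)+b\,(Ce^{At}r+v_1/\ell),& x^0(0)&=x,\\
\dot p&=Df(x^0)\,p+bv_2,& p(0)&=0.
\end{aligned}\tag{14}$$

We call $\mathcal Y_\ell(\Sigma)=b^Tp\in\mathcal L_2[0,1]$ the *response* of $\Sigma$. For each level, node 1 holds a finite table $\mathcal D_\ell$ of triples, fixed in advance. In window $k$ it records

$$Y_k(\tau)=\frac{\rho_1(t_k+\tau)}{L_{11}\,\varepsilon_k},\qquad 0\le\tau<1 .$$

It selects the first entry of $\mathcal D_{\ell_k}$ whose response is nearest to $Y_k$. With $\hat r_k$ the last component of that entry, it sets

$$\vartheta_{k+1}=\mathrm{sat}_{\ell_k}\!\big(\vartheta_k+s_k\,\mathrm{sat}_1(e^{-At_k}P\hat r_k)\big). \tag{15}$$

Here $\mathrm{sat}_\ell$ is the Euclidean projection onto the ball of radius $\ell$. Between updates the closed loop is globally Lipschitz, so runs exist and are unique.

**Theorem 1.** *Let $\mathcal H\in\mathcal A$ and the graph satisfy (3), and let $\varepsilon$ be an envelope. The following are equivalent.*

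*(a) Some controller rejects $\Omega$ and gives $|\Pi y(t)|=O(\varepsilon(t))$ in every run with $w=\nu=0$.*

*(b) $\mathcal H$ is not additive at any $\omega\in\Omega$, and $\int_0^\infty\varepsilon^2\,dt=\infty$.*

*Under (b), the control law (13)–(15) achieves (a) with bounded states $x_i,\zeta_i,\theta_i$, using sequences and tables that do not depend on the graph. Moreover, every run of every controller that rejects $\Omega$ satisfies $\int_0^\infty|\Pi y|^2dt=\infty$.*

**Theorem 2.** *Let $0\notin\Omega$, and let $\varepsilon$ be an envelope with $\int_0^\infty\varepsilon^2dt=\infty$. The sequences and tables can be chosen from $A,C,\Omega,\varepsilon$ alone so that (13)–(15) achieves (a), with bounded states, for every $\mathcal H\in\mathcal A$ that is not additive at any $\omega\in\Omega$ and every graph satisfying (3).*

*If $0\in\Omega$, no controller rejects $\Omega$ for both of the systems $(f,b)$ and $(f+b,b)$.*

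We first prove the negative statements. We then show that a response determines $Pr$, and finally we analyze the closed loop.

### B. Necessity

By observability, every harmonic $\psi$ with frequency in $\Omega$ equals $Ce^{At}r$ for some $r=Pr$. Adding $\psi$ to every $\phi_i$ therefore leaves $\phi^0$ unchanged. If $\psi\ne0$, two runs whose net inputs differ by $\psi$ plus an $\mathcal L_2$ signal cannot both satisfy (7). Each argument below constructs such a pair of runs.

*Additivity prevents rejection.* Suppose (11) holds at some $\omega\in\Omega$. Let $x^*$ and $x^\kappa$ be the states at time $0$ of the bounded trajectories with outputs $0$ and $\kappa$. Take any input-output pair $(u,y)$ starting from $x^*$, and extend $y$ by zero to $t<0$. By causality, (11) applies to $y$ on every interval $(-\infty,T]$. Hence $(u+\psi,y+\kappa)$ is an input-output pair starting from $x^\kappa$.

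Now take a run with all $x_i(0)=x^*$ and $\phi=w=\nu=0$. The same $\bar u$, applied from $x_i(0)=x^\kappa$ with $\phi_i=\psi$, produces the outputs $y_i+\kappa$. The measured signal is unchanged, so this is also a run. The two runs contradict (7).

*No run has $\Pi y\in\mathcal L_2$.* Suppose one does, and fix a harmonic $\psi\neq0$ with frequency in $\Omega$. Put $y_i'=\bar y'+(\Pi y)_i$, where $\bar y'$ and $z_i'$ solve, from any initial values,

$$\dot{\bar y}'=\frac1N\sum_i\big(a(y_i',z_i')+\beta u_i\big)+\beta\psi,\qquad \dot z_i'=q(y_i',z_i').$$

Let $\mathbf a$ and $\mathbf a'$ be the vectors with entries $a(y_i,z_i)$ and $a(y_i',z_i')$. By (8), $(y_i',z_i')$ is a trajectory of $\mathcal H$ with input

$$u_i'=u_i+\psi+(\Pi\mathbf a-\Pi\mathbf a')_i/\beta .$$

We have $\Pi y'=\Pi y\in\mathcal L_2$. By (9), all differences $z_i-z_j$ and $z_i'-z_j'$ are in $\mathcal L_2$. Since $a$ is Lipschitz, so are $\Pi\mathbf a$ and $\Pi\mathbf a'$. The last term of $u_i'$ can therefore be absorbed into $w_i$. The primed trajectory is a run with the same measurement, the same $\bar u$, and disturbances $\phi_i+\psi$. This contradicts (7).

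These two arguments prove (a)$\Rightarrow$(b) and the last statement of Theorem 1. Neither requires sensor noise.

*Constants require a model.* The network of systems $(f+b,b)$ with $\phi=0$ has the same runs as the network of systems $(f,b)$ with all $\phi_i=1$. If $0\in\Omega$, then (7) requires $\bar u_i$ to approach $0$ in the first network and $-1$ in the second. This proves the last statement of Theorem 2.

### C. The response determines the disturbance

Let $\mathcal S$ be the set of $\kappa\in C_b$ for which $\mathcal N[y+\kappa]-\mathcal N[y]$ is the same for all $y\in C_b$. Denote this signal by $\Lambda\kappa=\mathcal N[\kappa]-\mathcal N[0]$. Let

$$\mathcal V=\{\kappa:\ \alpha\kappa\in\mathcal S\text{ for all }\alpha\in\mathbb R\}.$$

**Lemma 1.** *(i) Suppose (10) holds for some $\kappa\in C_b^1$ and a finite sum of harmonics $\psi$. Then $\mathcal H$ is additive at every frequency that occurs in $\psi$.*

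*(ii) For $\omega>0$, $\mathcal H$ is additive at $\omega$ if and only if $\cos\omega t\in\mathcal S$. In that case $\mathcal V$ contains all harmonics of frequency $\omega$.*

*Proof.* The set $\mathcal S$ is an additive group, invariant under shifts and closed under $\rightsquigarrow$. On it, $\Lambda$ is additive, commutes with shifts, and is continuous under $\rightsquigarrow$. Hence $\mathcal V$ is a vector space with the same invariance and closure properties, and $\Lambda$ is linear on $\mathcal V$.

If $\kappa\in\mathcal S\cap C_b^1$ and $\alpha\in\mathbb R$, then $m(\kappa_{\alpha/m}-\kappa)\in\mathcal S$ for every positive integer $m$, and this sequence tends to $\alpha\dot\kappa$ under $\rightsquigarrow$. Using Riemann sums for the second inclusion, we obtain

$$\dot\kappa\in\mathcal V,\qquad \kappa_\tau-\kappa=\int_0^\tau\dot\kappa_s\,ds\in\mathcal V. \tag{16}$$

(i) As in (11), $\kappa\in\mathcal S$ and $\Lambda\kappa=\dot\kappa-\beta\psi$. Let $\omega$ occur in $\psi$. If $\omega>0$, take $T$ to be a multiple of $2\pi/\omega$ and define

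$$\mathsf M_T\kappa=\frac2T\int_0^T\cos(\omega\tau)\,\kappa_\tau\,d\tau .$$

If $\omega=0$, define $\mathsf M_T\kappa=\frac1T\int_0^T\kappa_\tau\,d\tau$. The weights integrate to $0$ and $1$, respectively. By (16), $\mathsf M_T\kappa$ lies in $\mathcal V$ in the first case and in $\kappa+\mathcal V$ in the second. In both cases it lies in $\mathcal S$, and

$$\Lambda\mathsf M_T\kappa=\mathsf M_T\dot\kappa-\beta\,\mathsf M_T\psi .$$

Every bounded signal $g$ satisfies

$$\frac1T\int_0^Te^{-\mathrm j\omega\tau}g(t+\tau)\,d\tau=\frac{e^{\mathrm j\omega t}}T\int_0^Te^{-\mathrm j\omega\tau}g(\tau)\,d\tau+O(|t|/T).$$

So along some sequence $T\to\infty$, $\mathsf M_T\kappa$ tends under $\rightsquigarrow$ to a harmonic $\kappa^\omega$, and $\mathsf M_T\dot\kappa$ tends to its derivative. Also, $\mathsf M_T\psi$ tends to the component $\psi^\omega\ne0$ of $\psi$ at frequency $\omega$. The pair $(\kappa^\omega,\psi^\omega)$ satisfies (11).

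(ii) Either condition puts a nonzero harmonic of frequency $\omega$ in $\mathcal S$. By (16) and shift invariance, $\mathcal V$ then contains all such harmonics. It remains to deduce additivity from this inclusion.

For $\kappa=\cos\omega t$ we have $\kappa_t=\cos(\omega t)\kappa+\sin(\omega t)\dot\kappa/\omega$. Thus $(\Lambda\kappa)(t)=(\Lambda\kappa_t)(0)$ is a harmonic of frequency $\omega$. It follows that $F[y+\alpha\kappa]=F[y]+\alpha\psi$ for some such harmonic $\psi$ and all $\alpha$. If $\psi=0$, the constant input $F[0]$ would have trajectories bounded on $\mathbb R$ with arbitrarily large outputs $\alpha\kappa$. This contradicts (2). $\blacksquare$

**Lemma 2.** *Consider $\dot s=X_0(s)+v_1X_1(s)+v_2X_2(s)$ with output $g(s)$. Suppose the data are analytic and the vector field is complete for each constant input. If the output from $s_0$ under the probe (12) vanishes on $[0,1]$, then the output from $s_0$ under every step input vanishes for all $t\ge0$.*

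*Proof.* Put $Z_0=X_0$, $Z_1=X_0+X_1$ and $Z_2=X_0+X_2$. We claim that all Lie derivatives

$$c_{i_1\dots i_d}=L_{Z_{i_1}}\cdots L_{Z_{i_d}}g(s_0)$$

vanish. Otherwise let $d$ be the least order of a nonzero one. Since $g(s_0)=0$, we have $d\ge1$.

For an input $u$ on $[0,1]$ taking the three probe values, let $I_i(t)$ indicate that $Z_i$ is active at time $t$. Define

$$Q[u]=\sum_{i_1,\dots,i_d}c_{i_1\dots i_d}\int_{0<t_1<\dots<t_d<1}I_{i_1}(t_1)\cdots I_{i_d}(t_d)\,dt_1\cdots dt_d .$$

Applying the fundamental theorem of calculus $d$ times gives

$$0=g(s(\tau))=\tau^d\big(Q[v(\tau\,\cdot)]+O(\tau)\big).$$

The input $v(\cdot/m!)$ differs from $v^m$ only on $[0,1/(m+1)]$, and $Q$ is continuous in $\mathcal L_1$. Each listed step function recurs infinitely often, so $Q$ vanishes on all of them. By continuity it vanishes for arbitrary breakpoints as well.

Now activate $Z_{i_1},\dots,Z_{i_d}$ on consecutive intervals of lengths $\tau_1,\dots,\tau_d$ with sum $1$. Then $Q$ is a homogeneous polynomial of degree $d$ in these lengths. It vanishes on the simplex and hence identically. Its coefficient of $\tau_1\cdots\tau_d$ is $c_{i_1\dots i_d}$, a contradiction. This proves the claim.

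By multilinearity, all iterated Lie derivatives along fields $X_0+\alpha_1X_1+\alpha_2X_2$ vanish at $s_0$. For a step input with prescribed values, the final output is an analytic function of the step lengths. Its Taylor series at the origin is zero, so it vanishes identically. $\blacksquare$

The next lemma compares two possibly different models. Its conclusion concerns only one of them, which is why Theorem 2 needs no model.

**Lemma 3.** *Let $\mathcal H,\mathcal H'\in\mathcal A$, and suppose $\mathcal Y_\ell(\mathcal H,x,r)=\mathcal Y_\ell(\mathcal H',x',r')$. Let $\omega$ occur in $\psi=Ce^{At}(r-r')$. If $\omega>0$ or $\mathcal H=\mathcal H'$, then $\mathcal H$ is additive at $\omega$.*

*Proof.* Apply Lemma 2 to the two copies of (14), including their exosystems, with the difference of the responses as output. The two responses agree on $[0,\infty)$ for all step inputs $(v_1,v_2)$. By continuous dependence they agree for all continuous inputs.

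Let $y(\cdot;u)$ be the output of $\mathcal H$ from $x$ under the input $Ce^{At}r+u$, and define $y'(\cdot;u)$ likewise. For $(v_1,v_2)=(\ell\alpha u,u)$, the response in (14) equals $\partial_\alpha y(\cdot;\alpha u)$. Integration over $\alpha\in[0,1]$ gives

$$y(\cdot;u)-y'(\cdot;u)=y(\cdot;0)-y'(\cdot;0)=:\kappa^0 \tag{17}$$

for every continuous $u$.

By (2) and (A3), $\kappa^0$ and its first two derivatives are bounded. Choose $T_m\to\infty$ such that $e^{AT_m}\to I$. After passing to a subsequence, $\kappa^0(\cdot+T_m)$ converges locally uniformly, together with its derivative, to some $\kappa\in C_b^1$.

Fix $y\in C_b^1$ and put

$$y^m(t)=y(t-T_m)+e^{-t}\big(b^Tx-y(-T_m)\big),\qquad t\ge0.$$

By (8), $y^m=y(\cdot;u^m)$ for a continuous $u^m$. By (17), $y'(\cdot;u^m)=y^m-\kappa^0$. Shift both trajectories by $T_m$. By (9), their $z$-components converge pointwise to $z[y]$ and $z'[y-\kappa]$. Their total inputs therefore converge to $F[y]$ and $F'[y-\kappa]$. These inputs differ by $\psi(\cdot+T_m)$, which tends to $\psi$. Replacing $y$ by $y+\kappa$, we obtain

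$$F[y+\kappa]=F'[y]+\psi\qquad\text{for all }y\in C_b^1. \tag{18}$$

If $\mathcal H=\mathcal H'$, Lemma 1(i) completes the proof. In general, $F$ and $F'$ commute with shifts, so (18) also gives $F[y+\kappa_\tau]=F'[y]+\psi_\tau$. Eliminating $F'$ yields

$$F[y+\kappa_\tau-\kappa]=F[y]+\psi_\tau-\psi\qquad\text{for all }y\in C_b^1 .$$

For $\omega>0$, choose $\tau$ with $e^{\mathrm j\omega\tau}\ne1$. Then $\omega$ occurs in $\psi_\tau-\psi$, and Lemma 1(i) applies. $\blacksquare$

### D. Choice of the tables and sequences

Assume $\int_0^\infty\varepsilon^2dt=\infty$. We first choose increasing compact families of models $\mathcal M_\ell$. For Theorem 1, take $\mathcal M_\ell=\{\mathcal H\}$.

For Theorem 2, note that $\mathcal N[y](t)$ depends continuously on $\mathcal H\in\mathcal A_M$ for fixed $y$ and $t$. Indeed, along a convergent sequence of systems, the functions $z[y]$ are uniformly bounded and uniformly Lipschitz. Each of their limit points is the unique bounded solution for the limit system.

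By Lemma 1(ii), the systems that are additive at some $\omega\in\Omega$ thus form a closed subset of $\mathcal A_M$. Its complement in $\mathcal A_M$ is a countable union of compact sets. Collecting these sets over all $M$ and taking finite unions, we obtain increasing nonempty compact sets $\mathcal M_\ell$. Their union is exactly the class of systems in Theorem 2.

In either case, put

$$\mathcal K_\ell=\{(\mathcal H,x,r):\ \mathcal H\in\mathcal M_\ell,\ |x|\le\ell^2,\ |r|\le\ell^2\}.$$

This set is compact, and $\mathcal Y_\ell$ is continuous on it. If $P(r-r')\ne0$, then some frequency of $\Omega$ occurs in $Ce^{At}(r-r')$. By Lemma 3, the two responses then differ. Compactness gives $\Delta_\ell\in(0,1]$ such that, for $\Sigma,\Sigma'\in\mathcal K_\ell$,

$$\|\mathcal Y_\ell(\Sigma)-\mathcal Y_\ell(\Sigma')\|<\Delta_\ell\ \Longrightarrow\ |P(r-r')|<1/\ell. \tag{19}$$

Let $\mathcal D_\ell\subset\mathcal K_\ell$ be a finite set whose responses come within $\Delta_\ell/4$ of every response in $\mathcal Y_\ell(\mathcal K_\ell)$.

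Choose $t_0=0$ and gaps $g_k=t_k-t_{k-1}\ge2$ with

$$g_k\to\infty,\qquad \sum_k\varepsilon_k^2=\infty .$$

This is possible because $\varepsilon^2$ has a divergent sum along every arithmetic progression. One uses gap $2$ until the sum has grown by one, then gap $3$, and so on.

Finally put $s_k=\Delta_{\ell_k}^2\varepsilon_k^2$, and let $\ell_k$ increase to infinity so slowly that

$$\sum_ks_k=\infty,\qquad \frac{\varepsilon_k+1/g_k}{\Delta_{\ell_k}}\to0. \tag{20}$$

For this it suffices to stay at level $\ell$ until the steps taken there sum to at least one and $\varepsilon_k+1/g_k\le\Delta_{\ell+1}/(\ell+1)$ for all later $k$.

### E. Sufficiency

Below, $K$ and $c$ denote positive constants independent of $k$ and $t$. They may depend on the system, the graph and the run. With $L^+$ the pseudoinverse of $L$, define

$$e_i=x_i-\frac1N\sum_jx_j,\qquad \delta=(\Pi\otimes I)\zeta-(L^+\otimes I)\xi,\qquad \tilde\theta_i=\theta_i-\theta_1,$$

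and let $E=(e,\delta,\tilde\theta)$. Write $C\delta$ and $C\tilde\theta$ for the vectors with entries $C\delta_i$ and $C\tilde\theta_i$. Since $LC\delta=L\eta-\Pi\phi$, we have

$$\begin{aligned}
u&=-\chi\rho-LC\delta-C\tilde\theta+C(\bar\xi-\theta_1)1_N+\pi+w,\\
\dot\delta_i&=A\delta_i+\chi C^T\rho_i .
\end{aligned}\tag{21}$$

Let $E_k=|E(t_k)|$, and let $n_k$ be the $\mathcal L_2$ norm of $(w,\nu)$ on $[t_k,t_{k+1}]$. Then $\sum n_k^2<\infty$.

**Lemma 4.** *For any $\mathcal H\in\mathcal A$ and any graph satisfying (3), whatever the tables contain, $E(t)\to0$ and*

$$E_k\le K\varepsilon_k/g_k+\sigma_k\quad(k\ge1),\qquad \sum_k\sigma_k^2<\infty .$$

*If $w=\nu=0$, then $|E(t)|=O(\varepsilon(t))$.*

*Proof.* First let $\chi=1$, and put $\varpi=|w|+|\nu|+|\tilde\theta|$. Following [1], take

$$V=\tfrac12|e|^2+\tfrac12|\delta|^2,\qquad\text{where }\ |e|^2=\tfrac1{2N}\textstyle\sum_{i,j}|x_i-x_j|^2 .$$

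By (A1) and (21),

$$\dot V\le-\tfrac1M|e|^2-\gamma|\Pi y|^2+y^T\Pi u+(C\delta)^TL(y+\nu).$$

The terms $\pm y^TLC\delta$ cancel, and $y^T(\gamma\Pi+L)y\ge0$ by (3). Thus

$$\dot V\le-\tfrac1M|e|^2+K(|e|+|\delta|)\varpi .$$

To obtain decay in $\delta$, set $\hat\delta_i=\delta_i+C^T(\Pi y)_i/\beta$. Since $f$ is Lipschitz, $\Pi\dot y=-\beta LC\delta+O(|e|+\varpi)$. Therefore

$$\dot{\hat\delta}=(I\otimes A-L\otimes C^TC)\hat\delta+O(|e|+\varpi).$$

For every $\mu>0$ the matrix $A-\mu C^TC$ is Hurwitz, because $A$ is skew-symmetric and $(A,C)$ is observable. Also $\sum_i\hat\delta_i=0$. Hence there is a positive definite quadratic form $U(\hat\delta)$ with

$$\dot U\le-|\hat\delta|^2+K(|e|^2+\varpi^2).$$

The vector $(\tilde\theta_i)_{i\ge2}$ obeys a linear equation with matrix $I\otimes A-L_0\otimes C^TC$. Here $L_0$ is $L$ without its first row and column. It is positive definite, so this matrix is Hurwitz too.

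Add to $V$ a small multiple of $U$ and a large multiple of a quadratic Lyapunov function for $\tilde\theta$. The resulting function $W$ is comparable to $|E|^2$ and satisfies

$$\dot W\le-2cW+K(|w|^2+|\nu|^2).$$

In a window, the terms of (21) common to all nodes drop out of $\dot e$, so $|\dot E|\le K(|E|+\varepsilon_k+|w|)$. At the end of the window, (15) changes $\vartheta$ by at most $s_k\le\varepsilon_k$. Combining these bounds gives

$$|E(t)|\le Ke^{-c(t-t_k)}(E_k+\varepsilon_k)+Kn_k,\qquad t_k\le t\le t_{k+1}. \tag{22}$$

Consequently $E_k\le\alpha_k+\sigma_k$, where $\alpha_0=E_0$, $\sigma_0=0$, and

$$\alpha_{k+1}=Ke^{-cg_{k+1}}(\alpha_k+\varepsilon_k),\qquad \sigma_{k+1}=Ke^{-cg_{k+1}}\sigma_k+Kn_k .$$

Since $g_k\to\infty$, the sequence $\sigma_k$ is square summable. It is zero when $w=\nu=0$.

Since $\dot\varepsilon/\varepsilon\to0$, we have $\varepsilon_k\le Ke^{c(t-t_k)/2}\varepsilon(t)$ for $t\ge t_k$. Hence

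$$\alpha_{k+1}/\varepsilon_{k+1}\le Ke^{-cg_{k+1}/2}(\alpha_k/\varepsilon_k+1).$$

This shows first that $\alpha_k/\varepsilon_k$ is bounded, and then that $\alpha_k\le K\varepsilon_k/g_k$. Substitution in (22) proves the remaining claims. $\blacksquare$

*Completion of the proofs of Theorems 1 and 2.* Let $\mathcal H\in\bigcup_\ell\mathcal M_\ell$, and put

$$r_k=\bar\xi(t_k)-\theta_1(t_k),\qquad \Sigma_k=(\mathcal H,x_1(t_k),r_k).$$

By (15), $|\vartheta_k|\le\ell_k$. By (21) and Lemma 4, $|u_i|\le K(\ell_k+|w|+|\nu|)$ on $[0,t_k]$. Inequality (2) then gives $|x_1(t_k)|\le K\ell_k$. Also $|r_k|\le K\ell_k$. Hence $\Sigma_k\in\mathcal K_{\ell_k}$ for all large $k$.

Let $(x^0,p)$ solve (14) for $\Sigma_k$ at level $\ell_k$. In window $k$, the variables $\delta$ and $\tilde\theta$ obey unforced linear equations, so they are $O(E_k)$. The first two derivatives of $f$ are globally bounded. Gronwall's inequality and (21) therefore give, uniformly for $0\le\tau\le1$,

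$$\begin{aligned}
x_i(t_k+\tau)&=x^0(\tau)+O(E_k+n_k),\qquad i\ge2,\\
x_1(t_k+\tau)&=x^0(\tau)+\varepsilon_kp(\tau)+O(\varepsilon_k^2+E_k+n_k).
\end{aligned}$$

The term $x^0$ cancels in $\rho_1$. By Lemma 4,

$$\|Y_k-\mathcal Y_{\ell_k}(\Sigma_k)\|\le K(\varepsilon_k+1/g_k)+K(\sigma_k+n_k)/\varepsilon_k. \tag{23}$$

Call $k$ *bad* if the last term exceeds $\Delta_{\ell_k}/8$, and *good* otherwise. By the definition of $s_k$,

$$\sum_{k\text{ bad}}s_k\le64K^2\sum_k(\sigma_k+n_k)^2<\infty. \tag{24}$$

For large good $k$, (20) makes the right side of (23) at most $\Delta_{\ell_k}/4$. The selected response is then within $\Delta_{\ell_k}/2$ of $Y_k$, and hence within $3\Delta_{\ell_k}/4$ of $\mathcal Y_{\ell_k}(\Sigma_k)$. By (19), $|P(\hat r_k-r_k)|<1/\ell_k$.

Put $d_k=P\bar\xi(0)-\vartheta_k$. Since $\vartheta_k=P\vartheta_k$, we have $d_k=e^{-At_k}Pr_k$. Projections onto balls are nonexpansive, and eventually $\ell_k\ge|\bar\xi(0)|$. For large $k$, (15) therefore gives

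$$|d_{k+1}|\le|d_k|-s_k\min(1,|d_k|)+s_k/\ell_k+2s_k\mathbf 1_{\{k\text{ bad}\}} .$$

Fix $\lambda\in(0,1)$. For large $k$ with $|d_k|\ge\lambda$, it follows that

$$|d_{k+1}|\le|d_k|-\tfrac12\lambda s_k+2s_k\mathbf 1_{\{k\text{ bad}\}} .$$

By (20) and (24), $|d_k|<\lambda$ infinitely often. Any later excursion above $\lambda$ has height at most one step size plus twice a tail of the series (24). Both tend to zero. Hence $\limsup|d_k|\le\lambda$, and so $d_k\to0$.

It follows that $C(\bar\xi-\theta_1)-\phi^0\to0$. Since $E\to0$ and $\pi\to0$, equation (21) yields (7). Lemma 4 gives the bound $O(\varepsilon)$ when $w=\nu=0$.

Finally, $\vartheta_k$ and $E$ are bounded, and the mean of the $\zeta_i$ has constant norm. Thus all $\theta_i$ and $\zeta_i$ are bounded. The states $x_i$ are bounded by (2). $\blacksquare$

The two probes have different roles. The common probe separates the candidates. It may decay very slowly, because it does not create disagreement. The differential probe only reads the Jacobian along the common trajectory. This separation is why the threshold $\int\varepsilon^2=\infty$ is the same for every system.

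Lemma 4 does not use the tables. A wrong model or an additive system may prevent recovery, but neither prevents synchronization.

## IV. Motivating example revisited

We first check that (6) belongs to $\mathcal A$ after a scaling of coordinates. The function $h$ is bounded and holomorphic on $|\mathrm{Im}\,\sigma|\le0.1$, which gives (A3). The vector field is a Hurwitz linear field plus a bounded term, which gives (A2).

For (A1), let $\tilde x$ be the difference of two solutions and take

$$S=\tfrac12(\tilde x_1^2+11.4\,\tilde x_2^2+11\,\tilde x_3^2).$$

Using $|h'|\le5.1$ and $2|st|\le s^2+t^2$, we obtain

$$\dot S\le4.9\,\tilde x_1^2-0.1\,\tilde x_2^2-0.2\,\tilde x_3^2+\tilde y\tilde u .$$

Thus (A1) holds with $\gamma=-5$. This constant is more conservative than the one in [1], because we need strictness on all of $\mathbb R^3$, where $h'$ takes both signs. A cycle of four nodes with weights $3$ has $\mu_2=6$ and satisfies (3).

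The oscillator is not additive at any frequency. To see this, write

$$\mathcal N[y]=-y/2+h(Gy),\qquad G(s)=(2s+1)^{-2}.$$

Suppose (11) holds with harmonics $\kappa$ and $\psi\ne0$. Then $\kappa\ne0$, so $d=(G\kappa)(t)\ne0$ at some time $t$. Taking constant signals $y\equiv\sigma$ shows that $h(\sigma+d)-h(\sigma)$ does not depend on $\sigma$. Letting $\sigma\to\infty$ shows that it is zero. Then $h$ is periodic and tends to zero, which is impossible.

By Theorem 1, the nominal Goodwin dynamics can be recovered from relative outputs under arbitrary constant and sinusoidal disturbances of known frequencies. Neither a zero sum nor an undisturbed node is needed. A synchronization error $O(t^{-1/2})$ is achievable in unperturbed runs, while $O(t^{-1/2-\alpha})$ is impossible for every $\alpha>0$. By Theorem 2, the sinusoidal part can be removed without knowing that the nodes are Goodwin oscillators.

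## V. Frequencies at which a system is additive

Nonlinear systems can be additive at particular frequencies. For example, this happens at $\omega$ if $G$ above is replaced by a stable filter with a zero at $\mathrm j\omega$. Such frequencies are exceptional.

**Theorem 3.** *Let $\mathcal H\in\mathcal A$. If $F$ is affine, then $\mathcal H$ is additive at every frequency. Otherwise it is additive at only finitely many frequencies.*

*Proof.* If $F$ is affine, its linear part commutes with shifts. It therefore maps each nonzero harmonic to a harmonic of the same frequency. The image is nonzero by (2), as in Lemma 1(ii). This proves the first statement.

For the second, note that $\mathcal N$ is real analytic on the Banach space $C_b$. Indeed, by (A3) the map $(y,z)\mapsto\dot z-q(y,z)$ is analytic from $C_b\times C_b^1$ to $C_b$. Its derivative in $z$ is invertible, because the symmetric part of $\partial q/\partial z$ is at most $-I/M$. The analytic implicit function theorem applies.

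Let $\mathcal N_m$ be the $m$th derivative of $\mathcal N$ at $0$, extended multilinearly to complex signals. The solution $z[0]$ is constant. The $m$th derivative of $z[\cdot]$ at $0$ is therefore the bounded solution of a stable linear equation with constant coefficients, forced by products of the arguments and of lower derivatives. By induction,

$$\mathcal N_m(e^{\mathrm j\omega_1t},\dots,e^{\mathrm j\omega_mt})=R_m(\omega_1,\dots,\omega_m)\,e^{\mathrm j(\omega_1+\dots+\omega_m)t},$$

where $R_m$ is rational and has no real poles.

Suppose $\mathcal H$ is additive at $\omega>0$. By Lemma 1(ii), $D\mathcal N[y]\kappa=\Lambda\kappa$ for every $y$ and every harmonic $\kappa$ of frequency $\omega$. Hence $R_m(\omega,\cdot)\equiv0$ for all $m\ge2$.

If this holds for infinitely many $\omega$, then $R_m\equiv0$ for all $m\ge2$. For any finite sum of harmonics $y$, the analytic map $\alpha\mapsto\mathcal N[\alpha y]$ is then affine, so

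$$\mathcal N[y]=\mathcal N[0]+\mathcal N_1y .$$

Such sums are dense in $C_b$ under $\rightsquigarrow$, by truncation, periodic extension and Fejér's theorem. Both $\mathcal N$ and the stable linear filter $\mathcal N_1$ are continuous under $\rightsquigarrow$. The identity therefore holds on all of $C_b$, and $F$ is affine. $\blacksquare$

## VI. Conclusions

For systems in $\mathcal A$ on graphs satisfying (3), relative outputs suffice to remove the common disturbance exactly at the frequencies where the system is not additive. Unless the input-output behavior is affine, these are all but finitely many frequencies. A model is needed only for the constant component. Any controller that achieves this while tolerating finite-energy perturbations must give up square integrability of the synchronization error, and every envelope that is not square integrable is attainable.

The construction settles what is achievable, but it is not an efficient algorithm. Its tables come from a compactness argument and grow with the level, and we give no convergence rate for the disturbance estimate. Controllers of fixed order for specific models, and systems that are not globally Lipschitz, are not treated here.
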